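# Iterative Classroom Teaching of ReLU Networks from Unknown Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who shows one sequence of correctly labeled examples to a classroom of one-hidden-layer ReLU networks. Every student trains all of its parameters by plain online gradient descent. The students differ in their initial weights, widths and learning rates. The teacher knows only bounds on these and receives no feedback. We prove that $\mathrm{poly}(m,d)\log\frac1\epsilon$ examples teach any well-conditioned target network to accuracy $\epsilon$ to 99% of the classroom, whatever its size. Here $d\ge5$ is the input dimension and $m$ bounds the widths. Neither over-parameterization nor random initialization is needed. It suffices that a student has enough units of the target's signs, and that its initial hidden weights are in general position and dominated by the corresponding output weights. We also show that correct labels can steer the classroom to a network unrelated to the one producing them. Finally, all $N$ students can be taught after a partition into $\lfloor\log_2N\rfloor+1$ groups.

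## 1 Introduction

In iterative machine teaching, a teacher who knows a target model chooses the examples on which a gradient descent learner trains. The hope is that a good choice overcomes difficulties that the learner cannot overcome with random data. The theory has concentrated on convex learners, for which random data already succeeds and the teacher only improves the rate.

**Individual teaching.** Liu et al. (2017) showed that a teacher who sees the state of a linear student needs $O(\log\frac1\epsilon)$ examples. Liu et al. (2018) identified the black-box student as the ultimate case, and replaced direct observation by examinations. Later work treated synthesized labels (Liu et al. 2021) and functional gradient descent (Zhang et al. 2023). Liu et al. (2021) list weaker assumptions on the learner among the important open problems.

**Classroom teaching.** Zhu, Liu and Lopes (2017) studied a common training set for several batch learners. Yeo et al. (2019), our starting point, introduced the iterative version. Their teacher observes $N$ linear least-squares students, exactly or with small noise, and teaches them with $O(\min\{d,N\}\log\frac1\epsilon)$ common examples. Their argument relies on the fact that a suitably scaled correct example moves no student away from the target. This fails for neural networks.

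**Training ReLU networks.** With Gaussian inputs, a student as wide as the target faces spurious local minima (Safran and Shamir 2018). Extra width can destroy linear convergence (Xu and Du 2023). Correlational statistical query algorithms are subject to superpolynomial lower bounds (Diakonikolas et al. 2020; Goel et al. 2020). Local convergence is known from a good initialization (Zhong et al. 2017; Zhou, Ge and Jin 2021).

**Designed data.** Curricula provably help with parities (Cornacchia and Mossel 2023; Abbe, Cornacchia and Lotfi 2023). Medvedev et al. (2026), building on Abbe and Sandon (2020), encode any small circuit in a training distribution that a specially built network decodes. Experiments show that synthesized or reordered data can steer ordinary networks (Wang et al. 2018; Shumailov et al. 2021). Our examples also encode the target, but our teacher neither designs nor observes the students' initial weights.

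### 1.1 Overview of our Approach

We keep the protocol of Yeo et al.: squared loss, synthesized inputs of bounded norm, true labels, and the same example for everyone. The students are now ReLU networks, and the teacher never sees them. The construction rests on two ideas.

1. *Correct labels can teach a false slope.* Near a kink of the target, almost any prescribed slope is consistent with the labels on a suitable set of points. By drilling these points, the teacher sets the sum of a student's active units to a vector of her choice.
2. *The units of an unseen network can be sorted.* If the same sum is prescribed on a nested family of sets of units, the first unit takes all of it. The teacher can thus pick out the units one at a time and move them to known positions.

After the sorting, the students look alike, and the target can be written into all of them at once. This resembles a synchronizing word for an automaton, or the sensorless orienting of parts (Erdmann and Mason 1988). Probing near kinks is also a tool in model extraction (Milli et al. 2019), where it serves to read weights.

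**Contributions.** Theorem 1 gives global, linear convergence to the target with a number of examples independent of the class size. To our knowledge, no such guarantee was known even for a single, fully observed ReLU network as wide as the target. Theorem 2 shows that the sorting and writing tolerate small label noise, and work even when the labels come from a different network. Theorem 3 reaches every student through partitioning. Our polynomials have large degree, and we have not tried to optimize them.

## 2 The Model

**Notation.** Let $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=0$. Norms are Euclidean, and $P_E$ is the orthogonal projection onto a subspace $E$. We write $b\propto y$ for $b=y/\|y\|$. We fix a dimension $d\ge5$, a width bound $m$, and a conditioning parameter $B\ge2$.

**Parameters.** The target is
$$f^*(x)=c^*+\sum_{j=1}^k s_j\,\sigma(v_j\cdot x),\qquad s_j\in\{\pm1\},\quad 1\le k\le m .$$
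We assume $|c^*|\le B$, $1/B\le\|v_j\|\le B$, and $\mathrm{dist}(v_j,\mathbb Rv_{j'})\ge1/B$ for $j\ne j'$. The width $k$ may exceed $d$. An *example* is a pair $(x,f^*(x))$ with $\|x\|\le1$.

**Classroom.** A student is a network with at most $m$ units,
$$f_\theta(x)=c+\sum_i a_i\,\sigma(w_i\cdot x),\qquad \theta=(c,z),\quad z=(a_i,w_i)_i .$$
The *sign* of unit $i$ is that of $a_i$. On receiving $(x^t,y^t)$, the student updates all of its parameters:
$$\theta^{t+1}=\theta^t+\eta^t\big(y^t-f_{\theta^t}(x^t)\big)\nabla_\theta f_{\theta^t}(x^t).$$
Each student has its own initial state and its own sequence of rates $\eta^t\in[1/B,1]$. Both are arbitrary, but are fixed before the teacher makes any random choice.

A student is *admissible* if its initial state satisfies:

- **(A1)** $\|\theta\|\le B$, and $a_i^2\ge\|w_i\|^2+1/B$ for all $i$.
- **(A2)** Each $w_i$ is at distance at least $1/B$ from $\mathbb Rv_1$, and from $\mathrm{span}\{v_1,w_{i'}\}$ for all $i'\ne i$.

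**Teacher.** The teacher knows $f^*$, $m$ and $B$. She fixes the whole sequence of examples in advance.

**Teaching objective.** Consider a *goal* network
$$g(x)=c^*+\sum_{j=1}^{k'}s'_j\sigma(v'_j\cdot x),\qquad s_j'\in\{\pm1\},\quad \|v_j'\|\le B,\quad 1\le k'\le m .$$
The main case is $g=f^*$. A student is *compatible* with $g$ if, for each sign, it initially has at least as many units of that sign as $g$, and none if $g$ has none.

Put $u_i=a_iw_i$. We call $\theta$ a *copy* of $g$ if $c=c^*$ and the units split into nonempty groups $I_1,\dots,I_{k'}$ such that, for $i\in I_j$,
$$\mathrm{sign}(a_i)=s'_j,\qquad u_i=\lambda_is'_jv'_j,\qquad \lambda_i>0,\qquad \textstyle\sum_{i\in I_j}\lambda_i=1 .$$
A copy computes $g$ exactly. A student has *learned the target to accuracy $\epsilon$* if $\theta$ is within $\epsilon$ of a copy of $f^*$ and $\sup_{\|x\|\le1}|f_\theta(x)-f^*(x)|\le\epsilon$.

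## 3 Classroom Teaching

**Teaching protocol.** Let $\nu\propto v_1$. A *base* is a unit vector $b\perp\nu$, so it lies on the first kink of the target. Unit $i$ is *active* at $b$ if $w_i\cdot b>0$. Let $A(b)$ be the set of active units, and define
$$G_b=\sum_{i\in A(b)}u_i,\qquad L_b=\sum_{j\ge2:\ v_j\cdot b>0}s_jv_j,\qquad C_{ii'}=a_ia_{i'}-w_i\cdot w_{i'} .$$

A *lesson* consists of a subspace $E\ni\nu$, bases $b_1,b_2,\dots\in E^\perp$, and *prescriptions* $\Gamma_1,\Gamma_2,\dots\in E$. The bases must lie in one closed half of a two-dimensional subspace. The purpose of the lesson is to achieve $P_EG_{b_l}=\Gamma_l$.

A lesson is *$R$-regular* if it has at most $R$ bases and, for all $l$,
$$\|\Gamma_l\|\le R,\qquad |v_j\cdot b_l|\ge\tfrac1R\ \ (j\ge2),\qquad \|P_{E\cap\nu^\perp}(\Gamma_l-L_{b_l})\|\ge\tfrac1R. \tag{1}$$
A student is *$R$-ready* for the lesson if:

- $|c|,\|z\|\le R$, and $C_{ii}\ge1/R$ and $|w_i\cdot b_l|\ge1/R$ for all $i,l$;
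- the equations $\sum_{i\in A(b_l)}y_i=\Gamma_l$, over those $l$ with $A(b_l)\neq\emptyset$, have a solution with all $y_i\in E$.

**Proposition 1.** *Let $R\ge Bmd$ and $0<\zeta\le1/(2R)$. For every $R$-regular lesson there is a sequence of $(R/\zeta)^{O(1)}$ examples with the following effect on every $R$-ready student.*

- *(a) At the end, $\|P_EG_{b_l}-\Gamma_l\|\le\zeta$ whenever $A(b_l)\ne\emptyset$, and $|c-c^*|\le\zeta$.*
- *(b) Each $P_{E^\perp}w_i$ moves by at most $\zeta$. So does $(a_i,w_i)$ if unit $i$ is active at no base. No unit changes sign.*
- *(c) If $i$ and $i'$ are active at the same bases, for instance if $i=i'$, then $C_{ii'}$ changes by at most $\zeta$.*

*This remains true if every label is perturbed by at most $(\zeta/R)^{\kappa}$, for an absolute constant $\kappa$.*

**Example construction.** Algorithm 1 takes a goal $g$, a coarse accuracy $\epsilon_0$, and a failure probability $\delta$. Set
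$$K=\frac{Bmd}{\delta\epsilon_0},\qquad \gamma=K^{-\kappa_1},\qquad \alpha=K^{-\kappa_2},$$
where $\kappa_1\ll\kappa_2$ are large absolute constants. Every lesson is run through Proposition 1 with $\zeta=\alpha^4$ and $R=\alpha^{-4}/2$, and is skipped if it is not regular.

The teacher draws a uniform orthonormal triple $(e_1,p,\omega)$ in $\nu^\perp$ and sets
$$e_2\propto p+\frac{\omega}{40B^2},\qquad H=\mathrm{span}\{e_1,e_2\}.$$
She then draws a uniform orthonormal pair $(e_3,e_4)$ in $\{\nu,e_1,e_2\}^\perp$, and independent uniform numbers $\upsilon\in[0,1)$ and $\chi_{jr}\in[-1,1]$. The perturbed goal vectors are
$$\hat u_j=s'_jv'_j+\frac{\epsilon_0}{10Bm}\sum_{r=1}^3\chi_{jr}e_r .$$
List the $k'_+$ positive units of $g$ first. Put $q_j=j$ for $j\le k'_+$, and $q_j=m+j-k'_+$ otherwise.

---

**Algorithm 1: Teaching without observation**

**Phase 1 (line up the units).** Let $M_0=B$ and $M_r=64BmM_{r-1}^4$. For $r=1,\dots,4$, let $(b,e)$ be the $r$-th pair among
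$$(e_1,p),\quad(-e_1,p),\quad(p,e_1),\quad(-p,-e_1).$$
Run the lesson with $E=\mathrm{span}\{\nu,e\}$, the single base $b$, and prescription $M_re$.

**Phase 2 (sort them).** For $q=1,\dots,2m$, let $s=+1$ if $q\le m$ and $s=-1$ otherwise. Run two lessons.

- *Selection.* Take $E=H^\perp$ and bases $b\propto e_2-\gamma(l+\upsilon)e_1$ for the integers $|l|\le\gamma^{-2}$. Every prescription is $s\alpha^2e_3$.
- *Parking.* Take the single base $b\propto e_3-qe_4-\alpha^3e_1$ and $E=b^\perp$. The prescription is $s\alpha o_q$, where $o_q=qe_3+e_4-e_2$.

**Phase 3 (write the goal).** Run two lessons.

- *First writing.* Take $E=\{e_3,e_4\}^\perp$ and bases $b_j\propto e_3-(q_j-\frac12)e_4$ for $j\le k'$. The prescription at $b_j$ is $\sum_{j'\ge j}\big(P_H\hat u_{j'}+\|P_{H^\perp}\hat u_{j'}\|\,\nu\big)$.
- *Second writing.* Take $E=H^\perp$. The lines $H\cap\hat u_j^\perp$ cut $H$ into $2k'$ sectors. In each of $k'$ consecutive sectors, choose a base as far as possible in angle from these lines and from the lines $H\cap v_j^\perp$, $j\ge2$. Add the negative of the first base. The prescription at $b$ is $\sum_{j:\,s_j'\hat u_j\cdot b>0}P_{H^\perp}\hat u_j$. Drop $b$ if this sum is empty.

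**Phase 4 (polish, when $g=f^*$).** Cycle through a fixed set of $O(kd)$ examples on and beside the kinks of $f^*$, defined in (7).

---

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with $g=f^*$ and $\epsilon_0=(Bmd)^{-\kappa_0}$, for a suitable absolute constant $\kappa_0$. After*
$$T=(Bmd/\delta)^{O(1)}+(Bmd)^{O(1)}\log\tfrac1\epsilon$$
*examples, each admissible student compatible with $f^*$ has learned the target to accuracy $\epsilon$, with probability at least $1-\delta$ over the teacher's choices. In a classroom of such students, of any size, the expected fraction taught is therefore at least $1-\delta$.*

All proofs are in the Appendix.

**Remark 1.** Students with exactly $k$ units are covered. Some condition like (A2) is needed for them, because two equal units stay equal under any sequence of examples. If $a_i=\pm1$ and the $w_i$ are independent and uniform on the sphere of radius $1/2$, then (A1) and (A2) hold with probability $1-\delta$ for $B=\mathrm{poly}(m,d,1/\delta)$.

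**Remark 2.** Domination in (A1) can be traded for a slower output layer. Suppose the $a_i$ are trained at rate $\lambda\eta^t$, for a known $\lambda\le1/(2B^4)$. Replacing $(a_i,x,v_j)$ by $(a_i/\sqrt\lambda,\sqrt\lambda\,x,v_j/\sqrt\lambda)$ recovers our model with $B/\sqrt\lambda$ in place of $B$. Domination then follows from $|a_i|\ge1/B$. Algorithm 1 only uses inputs of norm at most the reciprocal of its conditioning parameter, so the original inputs remain in the unit ball.

## 4 Robust Classroom Teaching

Theorem 1 already allows unknown learning rates that vary over time. Phases 1–3 also tolerate small errors in the labels. Moreover, they do not require the labels to come from the network being taught.

**Theorem 2.** *Let $g$ be any goal network and $\epsilon_0,\delta\in(0,1)$. Phases 1–3 use $K^{O(1)}$ examples, all labeled by $f^*$. With probability at least $1-\delta$, each admissible student compatible with $g$ ends within $\epsilon_0$ of a copy of $g$ that satisfies*
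$$\tfrac1{2B}\le a_i^2\le4B^2,\qquad \lambda_i\ge\tfrac1{8B^3}. \tag{2}$$
*This remains true if the labels carry errors, fixed in advance, of size at most $K^{-\kappa_3}$, for an absolute constant $\kappa_3$.*

For a linear student with $\eta\|x\|^2\le2$, a correct example never increases the distance to the target. For ReLU students, by contrast, whoever chooses the inputs can install an unrelated network without seeing the weights and without changing a label. Verifying labels is therefore no defense against poisoning in this model.

## 5 Classroom Partitioning

Taking $\delta=1/(2N)$ in Theorem 1 teaches all $N$ students at once with probability at least $1/2$, at a cost polynomial in $N$. Partitioning gives a much better dependence on $N$. Following Yeo et al., we count both the examples each student sees and the total number the teacher prepares.

**Theorem 3.** *Any $N$ admissible students compatible with $f^*$ can be split into at most $\lfloor\log_2N\rfloor+1$ groups, with one sequence of examples per group, so that every student learns the target to accuracy $\epsilon$. Each student sees $S=(Bmd)^{O(1)}(1+\log\frac1\epsilon)$ examples, and the teacher prepares at most $(\log_2N+1)S$. A teacher who knows the initial states and rates can find the partition by sampling and simulation.*

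## 6 Conclusion

Iterative classroom teaching does not require convex students or knowledge of their states. One sequence of correct examples brings a diverse classroom of ReLU networks to a common configuration, and from there to the target at a linear rate.

We do not know whether the exceptional fraction $\delta$ or the domination in (A1) can be removed. Deeper networks and inputs restricted to a given pool remain open. Our construction uses the order of the examples, so it does not settle the question of Medvedev et al. (2026) about a single training distribution.

## Appendix: Proofs

Each part below names a size parameter. We write $\tilde O(t)$ for a quantity whose norm is at most $t$ times an absolute power of that parameter. We write $X\gtrsim t$ if $X$ is at least $t$ divided by such a power.

### A.1 Proof of Proposition 1

The size parameter is $R\ge Bmd$. For a base $b$, put
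$$\phi_b(\xi)=L_b\cdot\xi+s_1\sigma(v_1\cdot\xi).$$
This is the one-sided derivative of $f^*$ at $b$ in direction $\xi$, when $b$ lies on no other kink. The first lemma makes every student take a gradient step of the same size on the error in this derivative, whatever its learning rates.

**Lemma 1.** *Let $b$ be a base with $|v_j\cdot b|\ge1/R$ for $j\ge2$. Let $\|\xi\|\le1$, and let $\tau>0$ be at most a sufficiently large absolute power of $1/R$. There is a block of $(R/\tau)^{O(1)}$ examples with the following effect. Every student with $|c|,\|z\|\le R$ and $\min_i|w_i\cdot b|\ge1/R$ ends with $|c-c^*|\le\tau$, and its $z$ changes by*
$$\tau\,\big(\phi_b(\xi)-G_b\cdot\xi\big)\,\nabla_z(G_b\cdot\xi)+\tilde O(\tau^2).$$
*Label errors up to a suitable absolute power of $\tau/R$ are allowed.*

*Proof.* Put $h=1/(8R^2)$ and $J=\lceil1/\tau\rceil$. Define $\rho>0$ by $J\rho^2h^2=\tau$, so $\rho=\tilde O(\tau)$. Let
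$$x=\rho b,\qquad x'=\rho(b+h\xi),\qquad n=\lceil6B\log(1/\rho)\rceil .$$
To *drill* an input is to show it $n$ times in a row. We allow label errors up to $\rho^3/n$. The block drills $0$ and then $x$. It next performs $J$ rounds, each drilling $x'$ and then $x$. It ends by drilling $0$.

Suppose $z$ stays within $1/(2R)$ of its starting value. Then the student's active set at both $x$ and $x'$ is $A(b)$. The target's units $j\ge2$ also have the same status at both points. Hence $f_\theta(\bar x)=c+G_b\cdot\bar x$ for $\bar x\in\{0,x,x'\}$, and the residual $r=f^*-f_\theta$ satisfies
$$r(x')-r(x)=\rho h\,\Psi(z),\qquad \Psi(z):=\phi_b(\xi)-G_b\cdot\xi. \tag{3}$$

*One drill.* The first and second derivatives of $G_b\cdot\bar x$ in $z$ are $\tilde O(\rho)$. Let $q$ be the learning rate times the observed residual in one step. The step adds $q$ to $c$ and $q\nabla_z(G_b\cdot\bar x)$ to $z$. It therefore raises the output at $\bar x$ by $q(1+\tilde O(\rho^2))$. Since $\eta\le1$, the new residual satisfies
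$$|r_{\rm new}|\le(1-\eta/2)|r|+2\eta\rho^3/n .$$
So a drill with initial residual $r_0=\tilde O(1)$ ends with residual $\tilde O(\rho^3)$, and has $\sum|q|\le2|r_0|+O(\rho^3)$.

If $r_0=\tilde O(\rho)$, it follows that $\sum q=r_0+\tilde O(\rho^3)$ and that $z$ moves by $\tilde O(\rho^2)$ during the drill. The total change of $z$ is then
$$r_0\,\nabla_z(G_b\cdot\bar x)+\tilde O(\rho^4).$$

*The block.* Drilling $0$ leaves $z$ fixed and gives $c=c^*+\tilde O(\rho^3)$. The first drill of $x$ then has $r_0=\tilde O(\rho)$, and moves $z$ by $\tilde O(\rho^2)=\tilde O(\tau^2)$.

By (3), the two drills of a round start with residuals $\rho h\Psi+\tilde O(\rho^3)$ and $-\rho h\Psi+\tilde O(\rho^3)$. Together they change $z$ by
$$\rho h\Psi\,\nabla_z\big(G_b\cdot(x'-x)\big)+\tilde O(\rho^4)=\rho^2h^2\,\Psi\,\nabla_z(G_b\cdot\xi)+\tilde O(\rho^4).$$
Over $J$ rounds, $z$ moves by $\tilde O(\tau)$, which justifies the supposition by induction on the steps. The field $\Psi\nabla_z(G_b\cdot\xi)$ varies by $\tilde O(\tau)$ along the way, and $J\rho^4=\tilde O(\tau^3)$. Summing over the rounds gives the claim. ∎

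The second lemma finds directions in which the true labels agree with the prescribed slope.

**Lemma 2.** *Let $(b,\Gamma)$ belong to an $R$-regular lesson. There is a basis $\Xi$ of $E$, consisting of unit vectors, such that $\phi_b(\xi)=\Gamma\cdot\xi$ for all $\xi\in\Xi$, and $Q=\sum_{\xi\in\Xi}\xi\xi^\top$ has least eigenvalue $\gtrsim1$ on $E$.*

*Proof.* Write $D=P_E(\Gamma-L_b)=D_0\nu+D_\perp$ with $D_\perp\perp\nu$. By (1), $\|D_\perp\|\ge1/R$ and $\|D\|\le2R$. For $\xi\in E$, the required equation reads $D\cdot\xi=s_1\sigma(v_1\cdot\xi)$.

Put $\bar D=D_\perp/\|D_\perp\|^2$. The equation holds for
$$\xi_+=\nu+(s_1\|v_1\|-D_0)\bar D,\qquad \xi_-=-\nu+D_0\bar D,$$
and for an orthonormal basis of $E\cap\{\nu,\bar D\}^\perp$. It is preserved by normalization.

We have $\bar D=(\xi_++\xi_-)/(s_1\|v_1\|)$ and $\nu=D_0\bar D-\xi_-$. Thus every unit vector of $E$ is a combination of the normalized vectors with coefficients $\tilde O(1)$. This gives the eigenvalue bound. ∎

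*Proof of Proposition 1.* Take $\Xi_l$ and $Q_l$ from Lemma 2. A *cycle* runs the block of Lemma 1 once for each $l$ and each $\xi\in\Xi_l$.

Fix a ready student, and freeze the sets $A_l=A(b_l)$ at their initial values. Bases with $A_l=\emptyset$ contribute no main term in Lemma 1, so we omit them from the sums. Define
$$\Delta_l=P_E\sum_{i\in A_l}u_i-\Gamma_l,\qquad \mathcal L(z)=\frac12\sum_l\Delta_l^\top Q_l\Delta_l,\qquad \Phi_i=\sum_{l:\,i\in A_l}Q_l\Delta_l\in E .$$
Then
$$\nabla_{w_i}\mathcal L=a_i\Phi_i,\qquad \partial_{a_i}\mathcal L=w_i\cdot\Phi_i. \tag{4}$$

*A gradient inequality* (cf. Polyak 1963). Order the bases by angle, and let $\mathbf A_{li}=\mathbf 1\{i\in A_l\}$. The bases lie in a half-plane, so the ones in each column are consecutive. Such a matrix is totally unimodular: all of its square minors are $0$ or $\pm1$ (Schrijver 1986, Ch. 19). A largest nonsingular submatrix therefore has an inverse of norm at most $m$.

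By readiness, $\Delta=(\Delta_l)_l$ always lies in the range of $\mathbf A$, acting on tuples of vectors in $E$. Hence $\Delta=\mathbf Ay$ for some $y$ with $\|y\|\le m\|\Delta\|$. Consequently
$$2\mathcal L=\sum_i\Phi_i\cdot y_i\le m\|\Phi\|\,\|\Delta\| .$$
Lemma 2 gives $\|\Delta\|^2=\tilde O(\mathcal L)$. With (4), we obtain a number $\mu\gtrsim1$, the same for all students, such that
$$\|\nabla\mathcal L\|^2\ge\mu\mathcal L\qquad\text{whenever all }a_i^2\ge\tfrac1{2R}.$$

*Parameters.* Let $\mathcal L_0=\tilde O(1)$ bound the initial value of $\mathcal L$ for all ready students. Let $\bar{\mathcal L}\gtrsim\zeta^2$ be such that $\mathcal L\le\bar{\mathcal L}$ implies $\|\Delta\|\le\zeta$. Choose an integer $S=(R/\zeta)^{O(1)}$ with $e^{-\mu S}\mathcal L_0\le\bar{\mathcal L}/2$, and put
$$R_1=2R+\sqrt{S(\mathcal L_0+1)} .$$
We apply Lemma 1 with $R_1$ in place of $R$ and run $S/\tau$ cycles. Here $1/\tau$ is a sufficiently large power of $SR_1/\zeta$, rounded up to an integer.

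*Convergence.* Suppose that so far, between blocks, we have had $\|z\|\le R_1$, $C_{ii}\ge1/(2R)$, and each $w_i\cdot b_l$ within $1/(2R)$ of its initial value. By Lemmas 1 and 2, each cycle changes $z$ by
$$-\tau\nabla\mathcal L+R_1^{O(1)}\tau^2,$$
and hence changes $\mathcal L$ by $-\tau\|\nabla\mathcal L\|^2+R_1^{O(1)}\tau^2$. The last terms denote errors of at most that size. Over all cycles such errors total $SR_1^{O(1)}\tau$, which is as small as we need. We draw three conclusions.

- We have $\sum\tau\|\nabla\mathcal L\|^2\le\mathcal L_0+1$. By Cauchy–Schwarz, $z$ moves by at most $\sqrt{S(\mathcal L_0+1)}+1$.
- By (4), the main term fixes $P_{E^\perp}w_i$, and fixes every unit that is active at no base.
- If $\Phi_i=\Phi_{i'}$, the derivative of $C_{ii'}$ along (4) is zero. This is the usual balancedness law (Arora, Cohen and Hazan 2018; Du, Hu and Lee 2018).

So the quantities in (b) and (c) change by less than $\zeta/2$, and the supposition continues to hold by induction. Each block changes $a_i$ by less than $(2R)^{-1/2}\le|a_i|$, so signs are preserved. At the end, $\mathcal L\le e^{-\mu S}\mathcal L_0+SR_1^{O(1)}\tau\le\bar{\mathcal L}$. Together with the bound on $c$ in Lemma 1, this gives (a). ∎

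### A.2 Two consequences of the conservation law

A large prescription turns every active unit toward it.

**Lemma 3.** *Consider a lesson with one base, $E=\mathrm{span}\{\nu,e\}$ for a unit vector $e\perp\nu$, and prescription $Me$. Suppose $\|z\|\le Z$ beforehand, where $Z\ge2$ and $M=64BmZ^4$. Suppose (a)–(c) hold with $\zeta\le1/(10mZ)$, and $C_{ii}\ge1/(2B)$ afterwards. Then afterwards $\|z\|\le M$, and every active unit has $w_i\cdot e/a_i\ge1/5$.*

*Proof.* Let $A$ be the active set, which we may assume nonempty. For $i,i'\in A$, put
$$\bar C_{ii'}=a_ia_{i'}-P_Ew_i\cdot P_Ew_{i'} .$$
Initially $|\bar C_{ii'}|\le Z^2$. By (b) and (c), $|\bar C_{ii'}|\le2Z^2$ at the end.

At the end, put $\Lambda=\sum_Aa_i^2$ and $\bar G=\sum_AP_Eu_i$. Since $P_Eu_i\cdot P_Eu_{i'}=a_ia_{i'}(a_ia_{i'}-\bar C_{ii'})$,
$$|u_i\cdot\bar G-a_i^2\Lambda|\le2Z^2|a_i|\sqrt{m\Lambda}\qquad(i\in A).$$
Summing over $i$ gives $\big|\|\bar G\|^2-\Lambda^2\big|\le2Z^2m\Lambda$, so $\big|\|\bar G\|-\Lambda\big|\le2Z^2m$. By (a), $M/2\le\Lambda\le2M$.

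It follows that $|a_i|\sqrt\Lambda\ge\sqrt{M/(4B)}=4Z^2\sqrt m$. Hence $u_i\cdot\bar G\ge a_i^2\Lambda/2\ge a_i^2M/4$. Since $\|u_i\|\le a_i^2$ and $\|\bar G-Me\|\le\zeta$, we get $u_i\cdot e\ge a_i^2/5$. Finally, $\|z\|^2\le2\Lambda+(Z+1)^2\le M^2$. ∎

Units that are nearly proportional can be recognized from the conserved quantities alone.

**Lemma 4.** *Let $I$ be a nonempty set of units of one sign, with $C_{ii}>0$ and $C_{ii'}\le\sqrt{C_{ii}C_{i'i'}}+\vartheta$ for all $i,i'\in I$. Put $\Lambda=\sum_Ia_i^2$ and $U=\sum_Iu_i$. Then, for every subspace $F$,*
$$0\le\sum_{i\in I}\|P_Fw_i\|^2-\frac{\|P_FU\|^2}{\Lambda}=\sum_{i\in I}\Big\|P_F\Big(w_i-\frac{a_iU}\Lambda\Big)\Big\|^2\le m\vartheta .$$

*Proof.* The equality follows by expanding the squares. Put $\beta_i=w_i/a_i$. The vectors $\hat\beta_i=(\beta_i,\sqrt{1-\|\beta_i\|^2})$ have unit length, and
$$\vartheta\ge C_{ii'}-\sqrt{C_{ii}C_{i'i'}}=a_ia_{i'}(1-\hat\beta_i\cdot\hat\beta_{i'})\ge\tfrac12a_ia_{i'}\|\beta_i-\beta_{i'}\|^2 .$$
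The mean of the $\beta_i$ with weights $a_i^2$ is $U/\Lambda$. Therefore
$$\sum_i\Big\|w_i-\frac{a_iU}\Lambda\Big\|^2=\frac1{2\Lambda}\sum_{i,i'}a_i^2a_{i'}^2\|\beta_i-\beta_{i'}\|^2\le\frac\vartheta\Lambda\Big(\sum_ia_i\Big)^2\le m\vartheta .\qquad∎$$

### A.3 Proof of Theorem 2

Fix an admissible student compatible with $g$. The size parameter is now $K$. No hidden exponent will depend on $\kappa_2$, which is chosen last. Thus a quantity $\gtrsim\alpha^r$ dominates any $\tilde O(\alpha^{r+1})$, and every margin $\gtrsim\alpha^3$ exceeds $1/R$.

There are $4m+6$ lessons, so Proposition 1 gives the claimed length and noise tolerance. All prescriptions and all numbers of bases are $\tilde O(1)$. By (c), each $C_{ii}$ stays within $(4m+6)\zeta$ of its initial value. In particular, $a_i^2\ge C_{ii}\ge1/(2B)$ between lessons. We check the remaining parts of regularity and readiness as we go.

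**Random choices.** Let $\omega'$ be uniform on the unit sphere of a subspace $F$ with $2\le\dim F\le d$. For any $y$ with $P_Fy\ne0$ and any $t\in\mathbb R$,
$$\Pr\big[\,|y\cdot\omega'-t|\le\lambda\|P_Fy\|\,\big]=O(\sqrt{d\lambda}). \tag{5}$$
Indeed, a coordinate of $\omega'$ has the arcsine law when $\dim F=2$, and density $O(\sqrt d)$ otherwise.

We say that a family of $K^{O(1)}$ bounds holds *typically* if all of them hold together with probability at least $1-\delta/20$. Each such claim below follows by a union bound from (5), or from the bounded density of $\upsilon$ or $\chi_{jr}$. We use fewer than twenty families.

Every base outside the second writing is uniform on the unit sphere of $\nu^\perp$, by rotation invariance. Also $\|P_{\nu^\perp}v_j\|\ge1/B$ for $j\ge2$. So typically $|v_j\cdot b|\gtrsim1$ for all these bases and all $j\ge2$.

**Phase 1.** The four lessons are regular, because $M_r-\|L_b\|\ge1$. The equation of a lesson with one base is always solvable.

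By (A2), typically $|w_i\cdot e_1|\gtrsim1$ for all $i$. Each unit is then active in exactly one of the first two lessons. After them, Lemma 3 and (b) give
$$\mathrm{sign}(a_i)\,w_i\cdot p\ge\frac1{6B},$$
with enough slack for this to persist through the next two lessons. The third lesson therefore acts on the positive units, and the fourth on the negative units.

At the end of the phase, we have in addition $w_i\cdot e_1\ge1/(6B)$ and $\|z\|\le M_4=\tilde O(1)$. The projection of each $w_i$ onto $F=\{\nu,e_1,p\}^\perp$ has moved by at most $4\zeta$.

Define the *slope* of unit $i$ at this moment by
$$t_i=\frac{w_i\cdot e_2}{w_i\cdot e_1}=\tilde O(1).$$
Since $|w_i\cdot\omega|\le2B$, the slope has the sign of $a_i$. We claim that typically the slopes are pairwise $\gtrsim1$ apart.

Let $w,w'$ be the projections onto $\nu^\perp$ of two initial weight vectors. By (A2), each is at distance at least $1/B$ from the line through the other. For the analysis, draw a uniform orthonormal pair $(\omega_1,\omega_2)$ in $F$. It is also a uniform pair in $\nu^\perp$. The vector
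$$y=(\omega_1\cdot w)w'-(\omega_1\cdot w')w$$
is orthogonal to $\omega_1$ and has norm at least $|\omega_1\cdot w|/B$. Two applications of (5) show that typically $|\omega_2\cdot y|\gtrsim1$. This number is a lower bound on the area spanned by $P_Fw$ and $P_Fw'$.

Hence, at the end of Phase 1,
$$\Big\|P_F\Big(\frac{w_i}{w_i\cdot e_1}-\frac{w_{i'}}{w_{i'}\cdot e_1}\Big)\Big\|\gtrsim1\qquad(i\ne i').$$
The state at this moment depends only on $(e_1,p)$. Given this pair, $\omega$ is uniform on the sphere of $F$. One more application of (5) proves the claim.

We fix $\kappa_1$ so that the slopes are pairwise $2\gamma$ apart and satisfy $|t_i|\le1/(2\gamma)$. The shift $\upsilon$ is independent of them. Typically, every slope is then at distance $\gtrsim1$ from the grid $\gamma(\mathbb Z+\upsilon)$.

**Phase 2.** We first check the last condition in (1). For selection, condition on $(e_1,e_2,\upsilon)$. This fixes each $L_b$ and leaves $e_3$ uniform on the sphere of $E\cap\nu^\perp$, whose dimension is $d-3\ge2$. For parking, condition on $b$. Then $o_q/\|o_q\|$ is uniform on the sphere of $E\cap\nu^\perp$. Apply (5) with a fixed unit vector of that subspace. Typically the norms in (1) are $\gtrsim\alpha^2$, so all these lessons are regular.

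We maintain that $\|z\|=\tilde O(1)$ and that each unit is in one of two conditions:

- it is *waiting*, with $P_Hw_i$ within $\tilde O(\zeta)$ of its value after Phase 1; or
- it is *parked in slot $q'$*, where $q'$ is an earlier round, with $w_i=\alpha o_{q'}/|a_i|+\tilde O(\alpha^2)$.

At first all units are waiting. Order the waiting units by decreasing slope, and call the first one the *head*.

*Selection.* Since $o_{q'}\cdot(e_2-te_1)=-1$, parked units are inactive, with margin $\gtrsim\alpha$. A waiting unit is active at $b\propto e_2-te_1$ exactly when $t_i>t$, with margin $\gtrsim1$.

The nonempty active sets are therefore precisely the nonempty initial segments of the waiting list. The equations are solved by giving $s\alpha^2e_3$ to the head and $0$ to every other unit. So the student is ready. Subtracting (a) for consecutive segments gives
$$P_{H^\perp}u_i=s\alpha^2e_3+O(\zeta)\ \text{ for the head},\qquad P_{H^\perp}u_i=O(\zeta)\ \text{ for the other waiting units}.$$
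In particular $\|P_{H^\perp}w_i\|\le1$ for waiting units, so $a_i^2=C_{ii}+\|w_i\|^2=\tilde O(1)$.

*Parking.* The inner product of $w_i$ with $e_3-qe_4-\alpha^3e_1$ is
$$\begin{cases}s\alpha^2/a_i+\tilde O(\alpha^3)&\text{for the head},\\[2pt] -\alpha^3\,w_i\cdot e_1+\tilde O(\alpha^4)&\text{for another waiting unit},\\[2pt] -\alpha(q-q')/|a_i|+\tilde O(\alpha^2)&\text{for a unit in slot }q'<q.\end{cases}$$
So the student is ready. The head is active exactly when its sign is $s$, and no other unit is active.

If the head is active, its component along $b$ is $\tilde O(\alpha^2)$ and stays so by (b). By (a), it ends with $w_i=\alpha o_q/|a_i|+\tilde O(\alpha^2)$, and again $a_i^2=\tilde O(1)$. It is now parked in slot $q$.

Each lesson either establishes these estimates afresh or changes the relevant coordinates by at most $\zeta$. The hidden exponents therefore do not grow with $q$.

Positive units precede negative ones in the waiting list. If the student has $m_+$ positive and $m_-$ negative units, they end in slots $1,\dots,m_+$ and $m+1,\dots,m+m_-$ respectively.

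**Phase 3.** Let $I_j$ consist of the units with slots in $[q_j,q_{j+1})$, where $q_{k'+1}=2m+1$. By compatibility, these groups are nonempty, they cover all units, and the units of $I_j$ have sign $s_j'$. Write $\Lambda_j=\sum_{I_j}a_i^2$ and $U_j=\sum_{I_j}u_i$.

At this point all $w_i$ are $\tilde O(\alpha)$, so each group satisfies Lemma 4 with $\vartheta=\tilde O(\alpha^2)$. We will see that, in both remaining lessons, the units of a group are active at the same bases. By (c), Lemma 4 then applies with $\vartheta=\tilde O(\alpha^2)$ after each of them as well.

*First writing.* The $e_1$-coordinate of every prescription contains the term $\frac{\epsilon_0}{10Bm}\chi_{k'1}$, and the bases do not depend on the $\chi_{jr}$. So the lesson is typically regular.

We have $o_q\cdot\big(e_3-(q_j-\frac12)e_4\big)=q-q_j+\frac12$. Hence $A(b_j)=\bigcup_{j'\ge j}I_{j'}$, with margins $\gtrsim\alpha$, and the student is ready. After the lesson,
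$$P_EU_j=P_H\hat u_j+\|P_{H^\perp}\hat u_j\|\,\nu+O(\zeta),\qquad P_{E^\perp}w_i=\tilde O(\alpha).$$
Lemma 4 with $F=E$ gives
$$\sum_{i\in I_j}C_{ii}=\Lambda_j-\frac{\|\hat u_j\|^2}{\Lambda_j}+\tilde O(\alpha^2).$$
The left side is at most $B^2+\tilde O(\zeta)$, and $\|\hat u_j\|\le B+1$. So $\Lambda_j\le B^2+B+2\le2B^2$. It follows that
$$P_HU_j=P_H\hat u_j+\tilde O(\alpha),\quad \|P_{H^\perp}U_j\|=\|P_{H^\perp}\hat u_j\|+\tilde O(\alpha),\quad w_i=\frac{a_iU_j}{\Lambda_j}+\tilde O(\alpha)\ \ (i\in I_j). \tag{6}$$

*Second writing.* Typically $|\hat u_j\cdot e_1|\gtrsim1$ for all $j$. For $j\ne j'$, the determinant of $(P_H\hat u_j,P_H\hat u_{j'})$ is then affine in $\chi_{j'2}$, with a coefficient of absolute value $\gtrsim1$. So typically all sectors have angle $\gtrsim1$.

We also have $\|P_Hv_j\|\ge|v_j\cdot e_1|\gtrsim1$ for $j\ge2$. By the pigeonhole principle, the chosen bases satisfy $|\hat u_j\cdot b|\gtrsim1$ for all $j$ and $|v_j\cdot b|\gtrsim1$ for $j\ge2$.

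The bases and the index sets of the prescriptions do not depend on the $\chi_{j3}$. The $e_3$-coordinate of each prescription involves at least one of these variables. So the lesson is typically regular.

By (6), the units of $I_j$ are active at $b$ exactly when $s'_j\hat u_j\cdot b>0$, with margin $\gtrsim1$. The student is therefore ready. Mark values after the lesson with a superscript $+$. Before any base is dropped, consecutive bases differ in exactly one group, and each group occurs once in this way. A dropped base has active sum zero. So (a) gives
$$P_{H^\perp}U_j^+=P_{H^\perp}\hat u_j+O(\zeta).$$

It remains to control $P_HU_j^+$. The vectors $P_Hw_i$ barely move, so we show that each $a_i$ ends where it began. By (b), (c) and Lemma 4, the quantity
$$\sum_{i\in I_j}\big(C_{ii}+\|P_Hw_i\|^2\big)=\Lambda_j-\frac{\|P_{H^\perp}U_j\|^2}{\Lambda_j}+\tilde O(\alpha^2)$$
changes by $\tilde O(\zeta)$. Both before and after the lesson, $\|P_{H^\perp}U_j\|=\|P_{H^\perp}\hat u_j\|+\tilde O(\alpha)$ and $\Lambda_j\ge1/(2B)$. The function $t\mapsto t-\|P_{H^\perp}\hat u_j\|^2/t$ has derivative at least $1$ for $t>0$. Hence $\Lambda_j^+=\Lambda_j+\tilde O(\alpha)\le4B^2$.

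At both times, Lemma 4 also gives $C_{ii}=a_i^2\big(1-\|U_j\|^2/\Lambda_j^2\big)+\tilde O(\alpha)$ for $i\in I_j$. Comparing this with its sum over $I_j$ yields
$$a_i^2=\frac{\Lambda_jC_{ii}}{\sum_{i'\in I_j}C_{i'i'}}+\tilde O(\alpha).$$
So $a_i^+=a_i+\tilde O(\alpha)$, and hence $P_HU_j^+=P_HU_j+\tilde O(\alpha)$. Altogether $U_j^+=\hat u_j+\tilde O(\alpha)$, and by Lemma 4,
$$w_i^+=\frac{a_i^+\hat u_j}{\Lambda_j^+}+\tilde O(\alpha)\qquad(i\in I_j).$$

Consider the parameters with bias $c^*$, output weights $a_i^+$, and hidden weights $a_i^+s'_jv'_j/\Lambda_j^+$. They form a copy of $g$ with $\lambda_i=(a_i^+)^2/\Lambda_j^+$, and they satisfy (2). Their distance from the student is at most
$$\sqrt{6Bm}\cdot\frac{\epsilon_0}{10Bm}+\tilde O(\alpha)\le\epsilon_0.\qquad∎$$

### A.4 Proof of Theorem 1

The size parameter is now $Bmd$. By Theorem 2, with probability at least $1-\delta$ the student starts Phase 4 within $\epsilon_0$ of a copy $\bar\theta$ of $f^*$ satisfying (2).

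**The examples.** By (5), for each $j$ there is a unit vector $x_j\perp v_j$ with $|v_{j'}\cdot x_j|\gtrsim1$ for all $j'\ne j$. Let $\nu_j\propto v_j$. Let $Y_j$ consist of $0$ and an orthonormal basis of $v_j^\perp$. Phase 4 cycles through the inputs
$$X=\{0\}\cup\bigcup_jX_j,\qquad X_j=\big\{\rho(x_j+h\xi+ht\nu_j):\ \xi\in Y_j,\ t\in\{0,\pm1,\pm2\}\big\}. \tag{7}$$
We choose $h\gtrsim1$ small enough that, for $j'\ne j$, the product $v_{j'}\cdot x$ has constant sign and absolute value $\gtrsim\rho$ on $X_j$. We choose $\rho\gtrsim1$ small enough that $\|x\|\le1/B$ and $\|\nabla_\theta f_\theta(x)\|^2\le3/2$ for $x\in X$ and $\|\theta-\bar\theta\|\le1$.

Let $\mathcal B$ be a closed ball around $\bar\theta$ of sufficiently small radius $\gtrsim1$. By (2) and the separation of the $v_j$, the following hold in $\mathcal B$:

- the copies of $f^*$ form a compact set, and all have the same groups $I_j$;
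- if $i\in I_j$, $x\in X$ and $v_j\cdot x\ne0$, then $w_i\cdot x$ has the sign of $v_j\cdot x$.

**An error bound.** Let $\bar r=\max_{x\in X}|f_\theta(x)-f^*(x)|$. We claim that if $\theta$ lies in a smaller concentric ball, still of radius $\gtrsim1$, then it is within $\tilde O(\bar r)$ of a copy.

On $X_j$ we have
$$f_\theta(x)-f^*(x)=\ell_j(x)+s_j\Big[\sum_{i\in I_j}\sigma(s_ju_i\cdot x)-\sigma(v_j\cdot x)\Big]$$
for an affine function $\ell_j$. We use the three kinds of points in turn.

- For $t<0$ the bracket vanishes. These points contain a point together with its translates by $\rho h$ along an orthonormal basis. So the coefficients of $\ell_j$ are $\tilde O(\bar r)$.
- For $t>0$ the last term equals $(U_j-s_jv_j)\cdot x$, where $U_j=\sum_{I_j}u_i$. The same argument gives $U_j=s_jv_j+\tilde O(\bar r)$.
- For $t=0$ we get $\sum_{I_j}\sigma(s_ju_i\cdot x)=\tilde O(\bar r)$. Since $|y|=2\sigma(y)-y$ and $U_j\cdot x=\tilde O(\bar r)$, it follows that $\sum_{I_j}|u_i\cdot x|=\tilde O(\bar r)$. Taking differences of these points gives $P_{v_j^\perp}u_i=\tilde O(\bar r)$.

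Thus $u_i=\lambda_is_jv_j+\tilde O(\bar r)$ for some numbers with $\sum_{I_j}\lambda_i=1$. They are close to those of $\bar\theta$, because $\bar r=O(\|\theta-\bar\theta\|)$, and so they are positive. The input $0$ gives $|c-c^*|\le\bar r$. Keeping the $a_i$ and correcting $c$ and the $w_i$ proves the claim.

**One step.** Let $\theta^*\in\mathcal B$ be a copy, let $\theta\in\mathcal B$, and put $D=\|\theta-\theta^*\|$. For $x\in X$, let $r=f_\theta(x)-f^*(x)$. Consider the quadratic function of $\theta'$ obtained by freezing the activation pattern of $\theta$:
$$c'+\sum_{i:\,w_i\cdot x>0}a'_i\,w'_i\cdot x .$$
It equals $f_\theta(x)$ at $\theta$. It equals $f^*(x)$ at $\theta^*$, because each unit either has the same status in both networks or satisfies $w^*_i\cdot x=0$. Hence
$$r=\nabla_\theta f_\theta(x)\cdot(\theta-\theta^*)+O(D^2).$$
Since $\eta\le1$ and $\|\nabla_\theta f_\theta(x)\|^2\le3/2$, the step on $x$ gives
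$$D_{\rm new}^2\le D^2-\frac\eta2r^2+O(D^3). \tag{8}$$

**One pass.** Let $\theta^*$ be a nearest copy at the start of a pass through $X$, at distance $D$. Let $r_1,r_2,\dots$ be the residuals met during the pass. If $D$ is below a suitable inverse polynomial, (8) keeps the distance to $\theta^*$ below $2D$ throughout.

Step $t$ moves $\theta$ by $O(|r_t|)$. So the value of $\bar r$ at the start of the pass is $O(\sum_t|r_t|)$. The error bound now gives $\sum_tr_t^2\gtrsim D^2$. Summing (8), the squared distance after the pass is at most
$$(1-2\mu)D^2+\tilde O(D^3)\le(1-\mu)D^2$$
for some $\mu\gtrsim1$.

The movements in successive passes are bounded by a geometric series with sum $\tilde O(\epsilon_0)$. We choose $\kappa_0$ so large that the student never leaves the region where these estimates hold. Finally, $f_\theta(x)$ is $\tilde O(1)$-Lipschitz in $\theta\in\mathcal B$, uniformly over $\|x\|\le1$. So $\tilde O(1+\log\frac1\epsilon)$ passes achieve both parts of the teaching objective. ∎

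### A.5 Proof of Theorem 3

Apply Theorem 1 with $\delta=1/4$ to the students who have not yet been assigned a group. The expected fraction that fails is at most $1/4$. By Markov's inequality, a sampled sequence teaches at least half of them with probability at least $1/2$.

Take such a sequence, make the students it teaches into a group, and repeat on the rest. A teacher who knows the initial states and rates can test each sampled sequence by simulation, so no student is exposed to another group's examples. After at most $\lfloor\log_2N\rfloor+1$ repetitions, no student remains. ∎
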